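# Resampling Imbalanced Positive-Unlabeled Data: Tight Sample Bounds and the Optimal Black-Box Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Su, Chen and Xu showed that the risk on randomly oversampled data can be estimated from imbalanced positive-unlabeled (PU) data. They set aside undersampling and metric learning, which need negative data. We determine how far their risk rewriting extends. Let the class prior $\pi\le 1/2$ be known, and let a loss in $[0,1]$ depend jointly on $k$ positives and $m$ negatives, as it does when a batch is resampled. In the worst case, estimating its mean to a small root mean squared error $\varepsilon$ takes $\Theta((k+\pi^2m^2)/\varepsilon^2)$ positive and $\Theta((m+\pi m^2)/\varepsilon^2)$ unlabeled data. Selecting a classifier from a finite class $\mathcal G$ multiplies both worst-case sizes by $\log|\mathcal G|$.

If the loss is a black box, every reweighting estimator must evaluate it $\Omega((\frac{1+\pi}{1-\pi})^{2m}/\varepsilon^2)$ times, and every estimator must do so $\Omega((1-\pi)^{-m})$ times. The second exponent is the true one. For fixed $\eta>0$ and $\varepsilon\le\ln^{-2}(3+\pi m)$, we give a nonlinear estimator that uses the optimal order of data and $\mathrm{poly}(1/\varepsilon)(1-\pi)^{-(1+\eta)m}$ evaluations.

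## 1 Introduction

A fraud detector learns little from most honest accounts, because they look nothing like fraud. When labels are available, one can inspect many honest accounts and train on the few confusing ones. Often, however, the only labels are a list of confirmed frauds. The most suspicious unlisted accounts may then be frauds themselves, so mining them selects the wrong data.

This is a case of learning from positive (P) and unlabeled (U) data, with no negative (N) data. The standard approach expresses the risk through P and U data [du Plessis *et al.*, 2015; Kiryo *et al.*, 2017]. For imbalanced data, [Su *et al.*, 2021] rewrote the risk of a randomly oversampled PN dataset and proved an estimation error bound of order $1/\sqrt{n_p}+1/\sqrt{n_u}$. Lower bounds for the ordinary PU risk appear in [Coudray *et al.*, 2022; Mansouri and Ben-David, 2025]. These works concern losses of one instance, and [Sakai *et al.*, 2018] treats pairs of one positive and one negative.

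Many imbalanced learning techniques look at several negatives together. One category selects which negatives to keep [Shrivastava *et al.*, 2016; Peng *et al.*, 2019]. Another decides where to oversample from the negative neighbors of each positive [Han *et al.*, 2005], and a third learns a metric [Viola *et al.*, 2020]. Applied within a batch, each produces a joint loss of $m$ negatives.

The closest work on such losses is [Chuang *et al.*, 2020], which gives an exact inclusion–exclusion formula for a contrastive loss. That work finds the formula expensive, notes that it needs at least $m$ positives, and turns to a limit as $m\to\infty$. The absolute values of the formula's coefficients sum to $(\frac{1+\pi}{1-\pi})^m$, so a termwise analysis gives an exponential error bound. The same overhead is familiar in quasi-probability sampling [Temme *et al.*, 2017; Rubinstein, 2024], with lower bounds for quantum error mitigation in [Takagi *et al.*, 2022].

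In this paper, we show that the statistical cost is only quadratic in $m$. The number of loss evaluations is exponential for a black-box loss, but reweighting has the wrong exponent. For bounded losses and a known prior $\pi\le1/2$, the contributions are as follows.

- We find the worst-case sample complexity, up to absolute constants, of estimating a resampled risk and of selecting from a finite class. For $m\le1/\pi$, it has the same order as with labeled negatives. Hard-example undersampling attains the lower bound.
- We find, up to a constant, how many black-box evaluations reweighting needs for a given small mean squared error. The weights may depend on the data arbitrarily.
- We find the optimal exponent among all estimators. It is less than a third of the exponent of reweighting, and the ratio tends to a quarter as $\pi\to0$. For $\varepsilon\le\ln^{-2}(3+\pi m)$, one algorithm approaches it with the optimal order of data.

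## 2 Methodology

### 2.1 Formulation and Background

Let $P$ and $N$ be the class-conditional distributions on a Euclidean space $\mathcal X$, and let $U=\pi P+(1-\pi)N$ with $\pi\in(0,1/2]$ known. We observe $n_p$ draws from $P$ and $n_u$ draws from $U$, all independent. Each U datum has a hidden label. We write $\nu\phi$ for the integral of $\phi$ against a signed measure $\nu$. The letters $c$ and $C$ denote positive absolute constants.

For integers $k,m\ge1$, a *batch loss* is a measurable $f:\mathcal X^k\times\mathcal X^m\to[0,1]$. We call its last $m$ arguments the *negative slots*. Its risk is

$$\mathcal R(f)=(P^k\otimes N^m)f. \tag{1}$$

A resampling scheme turns $k$ positives and $m$ negatives into a labeled set with non-negative weights summing to one. For a loss $\ell$ in $[0,1]$, the expected weighted loss of a classifier $g$ on this set is a batch loss $f_g$. Conversely, every $f$ arises by giving weights $f$ and $1-f$ to two fixed examples with losses 1 and 0.

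The objective of [Su *et al.*, 2021] has $k=m=1$ and $f_g=\pi'\ell(g(x^+),+1)+(1-\pi')\ell(g(x),-1)$. Keeping only the hardest example of each class gives

$$f_g=\tfrac12\max_{i\le k}\ell(g(x_i^+),+1)+\tfrac12\max_{j\le m}\ell(g(x_j),-1). \tag{2}$$

An *$\varepsilon$-estimator* is a randomized algorithm whose output satisfies $\mathbb E(\widehat{\mathcal R}-\mathcal R(f))^2\le\varepsilon^2$ for all $P,N,f$. It knows $\pi,k,m$ and receives samples of fixed finite sizes. It accesses $f$ only by evaluating it, adaptively and at any arguments. Evaluations are counted in the worst case.

It is a *reweighting estimator* if its output is $w_0+\sum_{i=1}^Q w_if(z_i)$, where the real weights $w_i$ and the batches $z_i$ may depend on the data but not on $f$. The unbiased empirical risk of [Su *et al.*, 2021] and the empirical inclusion–exclusion formula both have this form. Throughout, let

$$\kappa_p=k+\pi^2m^2,\qquad \kappa_u=m+\pi m^2,\qquad \Gamma=\frac{1+\pi}{1-\pi}.$$

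### 2.2 Algorithm

A *signed draw* for $r$ negative slots is a random pair $(X,\omega)\in\mathcal X^r\times\mathbb R$ with $\mathbb E[\omega\phi(X)]=N^r\phi$ for all bounded measurable $\phi$. Since $N=(U-\pi P)/(1-\pi)$, a signed draw for one slot is

$$\begin{cases}X\sim U,\ \ \omega=\Gamma&\text{with probability }1/(1+\pi),\\ X\sim P,\ \ \omega=-\Gamma&\text{with probability }\pi/(1+\pi).\end{cases}\tag{3}$$

Divide the negative slots into $J$ groups of sizes $r_1,\dots,r_J$. Take $s$ signed draws for each group, all independent, and put $\widehat N_j=\frac1s\sum_{i=1}^s\omega_{ji}\delta_{X_{ji}}$. Averaging over all combinations of draws gives a signed version of a product-form estimator [Kuntz *et al.*, 2022].

**Theorem 1.** *Suppose every draw has $\mathbb E\omega^2\le1+v$. For measurable $h:\mathcal X^m\to[0,1]$, the statistic $Z=(\widehat N_1\otimes\dots\otimes\widehat N_J)h$ satisfies*

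$$\mathbb EZ=N^mh,\qquad \mathbb EZ^2\le(1+v/s)^J,\qquad \operatorname{Var}Z\le(1+v/s)^J-(1-1/s)^J.$$

*Proof.* The mean follows from independence. Separating equal from unequal indices gives

$$\mathbb E[\widehat N_j\otimes\widehat N_j]=(1-\tfrac1s)\,N^{r_j}\otimes N^{r_j}+\tfrac1s\,\mathbb E[\omega^2\delta_{(X,X)}].$$

This measure is non-negative and has mass at most $1+v/s$. Now $\mathbb EZ^2$ is the integral of $h(x)h(x')$ against the product of these measures. That product is $(1-1/s)^JN^m\otimes N^m$ plus a non-negative measure of mass at most $(1+v/s)^J-(1-1/s)^J$. Both bounds follow. □

For the draws (3), $J=m$ and $v=\Gamma^2-1\le16\pi$. Taking $s=\lceil16\pi m\rceil$ gives $\mathbb EZ^2\le e$ from only $ms$ data. However, $Z$ has $s^m$ terms.

To approximate $Z$ with fewer evaluations, we replace each $\widehat N_j$ by a probability vector that the loss can hardly tell apart from it. Replacing an object by one that fools a family of tests is an idea from [Trevisan *et al.*, 2009]. At the optimal sample size, our bound on the replacement error is too large to sum over the groups. We therefore keep the error, rescale it, and follow it with small probability.

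Fix $\eta\in(0,1)$ and put $\rho=\eta/8$. Use $J=\lceil m/\lfloor1/\pi\rfloor\rceil\le1+2\pi m$ groups, each of size at most $1/\pi$. For a group of size $r$, choose $S\subseteq[r]$ with probabilities

$$p_\emptyset=1-\rho,\qquad p_S=\frac{\rho\,\pi^{|S|}}{(1+\pi)^r-1}\quad(S\ne\emptyset).$$

Fill the slots in $S$ with fresh P data and the others with fresh U data, and set

$$\omega=\frac{(-\pi)^{|S|}}{(1-\pi)^r\,p_S}. \tag{4}$$

Expanding $(U-\pi P)^{\otimes r}$ shows that this is a signed draw. The remaining parameters are

$$s=\lceil J/\varepsilon^2\rceil,\qquad\gamma=\varepsilon^{4/5},\qquad K=\lceil\varepsilon^{3/5}J\rceil+5,$$

$$\Lambda=(1-\rho)^{-J}(1-\pi)^{-m},\qquad M=\lceil J^2(1+\gamma)^{3J}\Lambda s/\varepsilon^2\rceil.$$

In Algorithm 1, the draws of each group are identified with their indices in $[s]$, and clip denotes projection onto $[-1,1]$. Values of the functions $h_j:[s]^{J-j}\to[-1,1]$ are computed recursively when needed.

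---

**Algorithm 1** ProxyPU

**Input:** P and U data, and access to $f$
**Parameter:** $\pi,\varepsilon,\eta$
**Output:** an estimate of $\mathcal R(f)$

1. Make $s$ draws (4) for each group. If they require more than $6Js$ P data, return 0.
2. Take $T=\lceil\varepsilon^{-2}\rceil$ fresh positive $k$-tuples $x_t^+$, and let $h_0=\frac1T\sum_tf(x_t^+,\cdot)$.
3. Perform $\lceil(1+\gamma)^{2J}/\varepsilon^2\rceil$ independent runs on these same data. In each run, toss $J$ coins with heads probability $\gamma/(1+\gamma)$. If more than $K$ are heads, abort the run with value 0. Otherwise, for $j=1,\dots,J$:
   - Draw $M$ independent uniform *contexts* $z\in[s]^{J-j}$.
   - Among probability vectors $w$ on $[s]$ with $|(\widehat N_j-w)h_{j-1}(\cdot,z)|\le\gamma$ for all drawn $z$, let $w_j$ have least Euclidean norm. If there is none, let $w_j$ be uniform.
   - Define $D_j(z)=(\widehat N_j-w_j)h_{j-1}(\cdot,z)$ for every $z\in[s]^{J-j}$.
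   - If coin $j$ is tails, draw $i\sim w_j$ and set $h_j=h_{j-1}(i,\cdot)$. If it is heads, set $h_j=\operatorname{clip}(D_j/\gamma)$.

   The value of the run is $(1+\gamma)^Jh_J$.
4. Return the average value of the runs, projected onto $[0,1]$.

---

**Direct reweighting.** Theorem 1 with the draws (3) and $s=1$ gives a randomized inclusion–exclusion estimator with $|Z|\le\Gamma^m$. Averaging $\lceil\Gamma^{2m}/\varepsilon^2\rceil$ independent copies, each with a fresh positive tuple, gives a reweighting $\varepsilon$-estimator. We show below that no choice of weights improves this by more than a constant.

### 2.3 Theoretical Properties

We first ask how much data a resampled risk needs.

**Theorem 2.** *Let $\mathcal G$ be a finite class with arbitrary batch losses $f_g$, and let $\delta\in(0,1)$. There is a learner $\widehat g\in\mathcal G$ such that, for all $P,N$, with probability at least $1-\delta$,*

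$$\mathcal R(f_{\widehat g})-\min_{g\in\mathcal G}\mathcal R(f_g)\le C\sqrt{\ln\frac{2|\mathcal G|}{\delta}}\left(\sqrt{\frac{\kappa_p}{n_p}}+\sqrt{\frac{\kappa_u}{n_u}}\right).$$

Every term of $\kappa_p$ and $\kappa_u$ is necessary.

**Theorem 3.** *Let $f_g$ be the hard-example loss (2), with $\ell$ the zero-one or sigmoid loss. For all $\pi\in(0,1/2]$ and $k,m,d,n_p,n_u\ge1$, there is a class $\mathcal G$ of size $2^d$ with the following property. For every learner $\widehat g\in\mathcal G$ there are $P,N$ such that, with probability at least $1/7$,*

$$\mathcal R(f_{\widehat g})-\min_{g\in\mathcal G}\mathcal R(f_g)\ge c\min\left\{1,\sqrt{\frac{d\kappa_p}{n_p}}+\sqrt{\frac{d\kappa_u}{n_u}}\right\}.$$

*Moreover, for $\varepsilon\le1/112$, every $\varepsilon$-estimator needs $n_p\ge c\kappa_p/\varepsilon^2$ and $n_u\ge c\kappa_u/\varepsilon^2$.*

With labeled negatives in place of U data, the same statements hold with $k$ and $m$ in place of $\kappa_p$ and $\kappa_u$ (Supplement B). Missing negative labels thus cost only a constant factor for $m\le1/\pi$. Beyond that, one labeled negative is worth about $\pi m$ unlabeled data in the worst case.

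We next count evaluations of the loss.

**Theorem 4.** *Let $\varepsilon\le1/8$, and let the sample sizes be arbitrarily large.*

*(a) Every $\varepsilon$-estimator needs at least $\frac78(1-\pi)^{-m}$ evaluations.*

*(b) Every reweighting $\varepsilon$-estimator needs at least $\Gamma^{2m}/(8\varepsilon^2)$ evaluations.*

**Theorem 5.** *For each $\eta\in(0,1)$ there are $c_\eta,C_\eta>0$ such that the following holds for all $\pi\in(0,1/2]$, $k,m\ge1$ and $0<\varepsilon\le\ln^{-2}(3+\pi m)$. Algorithm 1 with accuracy parameter $c_\eta\varepsilon$ is an $\varepsilon$-estimator. It uses at most $C_\eta\kappa_p/\varepsilon^2$ P data, at most $C_\eta\kappa_u/\varepsilon^2$ U data, and at most*

$$C_\eta\,\varepsilon^{-C}(1-\pi)^{-(1+\eta)m}$$

*evaluations.*

Theorems 2–5 are proved in the supplement below. For larger $\varepsilon\le1$, Theorem 5 can be applied with accuracy $\varepsilon/\ln^2(3+\pi m)$, at the cost of a factor $\ln^4(3+\pi m)$ in data.

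The ratio of the two exponents in Theorem 4 is $2\ln\Gamma/\ln\frac1{1-\pi}$. It exceeds 3 because $(1+\pi)^2(1-\pi)>1$, and it tends to 4 as $\pi\to0$. The optimal cost has a simple meaning: $(1-\pi)^{-m}$ is the expected number of unlabeled batches drawn until one is entirely negative. Algorithm 1 approaches this exponent without being told which batches these are.

## 3 Examples

The results are theoretical, and we report no experiments. Three examples show their scope.

**Random oversampling.** At $k=m=1$, Eq. (2) is the objective of [Su *et al.*, 2021] with $\pi'=1/2$. By Theorem 3, no learner that selects from the class improves on their worst-case order $1/\sqrt{n_p}+1/\sqrt{n_u}$, however small $\pi$ is.

**Hard-example undersampling.** Take $k=1$ and $m=\lfloor(1-\pi)/\pi\rfloor$. Then Eq. (2) undersamples a batch with about the natural class ratio to a balanced pair, and Theorem 2 gives the same order of error as with labeled negatives. This loss is also easy to handle computationally for every $m$. Writing $\phi(x)=\ell(g(x),-1)$ and using one slot per group,

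$$\Big(\bigotimes_j\widehat N_j\Big)\max_j\phi(x_j)=\prod_j\widehat N_j(\mathcal X)-\int_0^1\prod_j\widehat N_j\{\phi\le t\}\,dt,$$

which can be computed by sorting. Theorem 4 concerns methods that must work for every loss.

**Noisy linear equations.** An explicit loss can also encode a well-known hard problem. Let $P$ be uniform on $\mathbb F_q^m$ with $q\ge3$, and let $f$ indicate that the $m$ negatives are linearly dependent. Then $\mathcal R(f)\le1/(q-1)$ if $N$ is uniform, and $\mathcal R(f)=1$ if $N$ is uniform on a hidden hyperplane. Distinguishing these cases from U data is the decision problem for noisy linear equations. Searching for a clean batch here is the decoding method of [Prange, 1962].

## 4 Conclusion

Risk rewriting for imbalanced PU data extends from random oversampling to every bounded batch loss. Its worst-case sample cost matches that of labeled negatives up to $m=1/\pi$ and grows quadratically afterwards. For black-box losses, the optimal evaluation exponent is $m\ln\frac1{1-\pi}$, which reweighting cannot reach.

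Two questions remain. Our learning bound is for finite classes, and a version with Rademacher complexities would be useful. We also do not know whether the condition $\varepsilon\le\ln^{-2}(3+\pi m)$ in Theorem 5 can be removed.

## References

[Calafiore and Campi, 2005] G. Calafiore and M. C. Campi. Uncertain convex programs: randomized solutions and confidence levels. *Mathematical Programming*, 102, 2005.

[Chuang *et al.*, 2020] C.-Y. Chuang, J. Robinson, L. Yen-Chen, A. Torralba, and S. Jegelka. Debiased contrastive learning. In *NeurIPS*, 2020.

[Clarkson, 1995] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*, 42(2), 1995.

[Coudray *et al.*, 2022] O. Coudray, C. Keribin, P. Massart, and P. Pamphile. Risk bounds for PU learning under Selected At Random assumption. *arXiv*, 2201.06277, 2022.

[du Plessis *et al.*, 2015] M. C. du Plessis, G. Niu, and M. Sugiyama. Convex formulation for learning from positive and unlabeled data. In *ICML*, 2015.

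[Han *et al.*, 2005] H. Han, W.-Y. Wang, and B.-H. Mao. Borderline-SMOTE: a new over-sampling method in imbalanced data sets learning. In *ICIC*, 2005.

[Kiryo *et al.*, 2017] R. Kiryo, G. Niu, M. C. du Plessis, and M. Sugiyama. Positive-unlabeled learning with non-negative risk estimator. In *NIPS*, 2017.

[Kuntz *et al.*, 2022] J. Kuntz, F. R. Crucinio, and A. M. Johansen. Product-form estimators: exploiting independence to scale up Monte Carlo. *Statistics and Computing*, 32, 2022.

[Lugosi and Mendelson, 2019] G. Lugosi and S. Mendelson. Mean estimation and regression under heavy-tailed distributions: a survey. *Foundations of Computational Mathematics*, 19, 2019.

[Mansouri and Ben-David, 2025] F. Mansouri and S. Ben-David. Learning from positive and unlabeled examples: finite size sample bounds. *arXiv*, 2507.07354, 2025.

[Peng *et al.*, 2019] M. Peng et al. Trainable undersampling for class-imbalance learning. In *AAAI*, 2019.

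[Prange, 1962] E. Prange. The use of information sets in decoding cyclic codes. *IRE Transactions on Information Theory*, 8(5), 1962.

[Rubinstein, 2024] I. Rubinstein. The quasi-probability method and applications for trace reconstruction. *arXiv*, 2410.11980, 2024.

[Sakai *et al.*, 2018] T. Sakai, G. Niu, and M. Sugiyama. Semi-supervised AUC optimization based on positive-unlabeled learning. *MLJ*, 107(4), 2018.

[Shrivastava *et al.*, 2016] A. Shrivastava, A. Gupta, and R. Girshick. Training region-based object detectors with online hard example mining. In *CVPR*, 2016.

[Su *et al.*, 2021] G. Su, W. Chen, and M. Xu. Positive-unlabeled learning from imbalanced data. In *IJCAI*, 2021.

[Takagi *et al.*, 2022] R. Takagi, S. Endo, S. Minagawa, and M. Gu. Fundamental limits of quantum error mitigation. *npj Quantum Information*, 8, 2022.

[Temme *et al.*, 2017] K. Temme, S. Bravyi, and J. M. Gambetta. Error mitigation for short-depth quantum circuits. *Physical Review Letters*, 119, 2017.

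[Trevisan *et al.*, 2009] L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In *CCC*, 2009.

[Tsybakov, 2009] A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

[Viola *et al.*, 2020] R. Viola, R. Emonet, A. Habrard, G. Metzler, and M. Sebban. Learning from few positives: a provably accurate metric learning algorithm to deal with imbalanced data. In *IJCAI*, 2020.

## Supplement

### A Proof of Theorem 2

Draw $x^+\sim P^k$ and apply Theorem 1 to $f_g(x^+,\cdot)$, with the draws (3) and $s=\lceil16\pi m\rceil$. This gives an unbiased estimate $Z_g$ of $\mathcal R(f_g)$ with $\mathbb EZ_g^2\le e$. The same draws serve all $g$. They use at most $ms\le16\kappa_u$ U data. The expected number of P data is at most $k+\pi ms\le17\kappa_p$, since $\pi m\le\kappa_p$.

We take a median of means [Lugosi and Mendelson, 2019]. Let

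$$L=\left\lceil8\ln\frac{2|\mathcal G|}\delta\right\rceil,\qquad T=\left\lfloor\min\left\{\frac{n_p}{136\kappa_pL},\frac{n_u}{16\kappa_uL}\right\}\right\rfloor.$$

If $T=0$, the claim is trivial for large $C$. Otherwise form $L$ disjoint parts, each with $\lfloor136\kappa_pT\rfloor$ P data and $\lfloor16\kappa_uT\rfloor$ U data. Each part reports the average of $T$ copies of $Z_g$, or 0 if its P data run out.

By Markov's inequality, the P data run out with probability at most $1/8$. By Chebyshev's inequality, the average computed from an unlimited supply errs by more than $\sqrt{8e/T}$ with probability at most $1/8$. By Hoeffding's inequality, the median report therefore errs by more than this amount with probability at most $e^{-L/8}\le\delta/|\mathcal G|$.

Let $\widehat g$ minimize the median report. With probability at least $1-\delta$, its excess risk is at most $2\sqrt{8e/T}$, which has the stated order. □

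### B Proof of Theorem 3

We use Assouad's method [Tsybakov, 2009]. For classifiers with values $\pm1$, the sigmoid loss is a constant plus $\tanh(1/2)$ times the zero-one loss, so it suffices to treat the latter.

**Construction.** Take distinct points $x_+$, $x_-$ and $x_{i,u}$ for $i\in[d]$, $u=\pm1$. For $\tau\in\{\pm1\}^d$, let $g_\tau(x_\pm)=\pm1$ and $g_\tau(x_{i,u})=\tau_iu$. For $\sigma\in\{\pm1\}^d$, let $V_\sigma^\theta$ put mass $(1+\theta\sigma_iu)/(2d)$ on $x_{i,u}$. Set

$$P=(1-p)\delta_{x_+}+pV_\sigma^{a},\qquad N=(1-q)\delta_{x_-}+qV_\sigma^{-b}.$$

For $0<t\le1/2$, we use three choices of parameters.

| | $p$ | $a$ | $q$ | $b$ |
|---|---|---|---|---|
| (i) | $1/(2k)$ | $t$ | $\pi p/(1-\pi)$ | $t$ |
| (ii), for $\pi m\ge1$ | $1$ | $(1-\pi)qt/\pi$ | $1/(2m)$ | $t$ |
| (iii) | $1$ | $0$ | $1/(2m)$ | $t$ |

**Excess risk.** Let $H$ be the fraction of coordinates where $\tau$ and $\sigma$ differ. The error rates of $g_\tau$ on the two classes are

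$$e_+=p\left(\tfrac{1-a}2+aH\right),\qquad e_-=q\left(\tfrac{1-b}2+bH\right).$$

Its risk is $1-\frac12(1-e_+)^k-\frac12(1-e_-)^m$, and both contributions are non-decreasing in $H$. On $[0,1/(2r)]$, the derivative of $1-(1-x)^r$ is at least $r/2$. Apply this with $r=k$ in (i) and $r=m$ in (ii) and (iii). In every case, the excess risk is at least $tH/8$.

**Information.** Exchanging two masses $\mu(1\pm\theta)/(2d)$, with $0\le\theta\le1/2$, gives Kullback–Leibler divergence

$$\frac\mu d\,\theta\ln\frac{1+\theta}{1-\theta}\le\frac{3\mu\theta^2}d.$$

Consider the divergence between the laws of the whole sample when one coordinate of $\sigma$ is flipped.

In (i) and (ii), $\pi pa=(1-\pi)qb$, so $U$ does not depend on $\sigma$. The divergences are at most $3n_pt^2/(2kd)$ and $3n_pt^2/(4\pi^2m^2d)$, respectively. Use (i) if $k\ge\pi^2m^2$ and (ii) otherwise. The divergence is then at most $3n_pt^2/(d\kappa_p)$.

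In (iii), $P$ does not depend on $\sigma$. Put $y=(1-\pi)q$. Then $U$ has $\mu=\pi+y$ and $\theta=yt/(\pi+y)$. Since $y^2/(\pi+y)$ increases with $y$, the divergence is at most

$$\frac{3n_ut^2}{d}\cdot\frac{q^2}{\pi+q}=\frac{3n_ut^2}{d(2m+4\pi m^2)}\le\frac{3n_ut^2}{d\kappa_u}.$$

**Learning.** For either $(n,\kappa)=(n_p,\kappa_p)$ or $(n_u,\kappa_u)$, take $t=\min\{1/2,\sqrt{d\kappa/(6n)}\}$. The divergence is at most $1/2$, so by Pinsker's inequality the total variation distance is at most $1/2$. For uniform $\sigma$, a learner thus gets each coordinate wrong with probability at least $1/4$.

Hence some $\sigma$ has $\mathbb EH\ge1/4$, which implies $\Pr(H\ge1/8)\ge1/7$. On that event the excess risk is at least $t/64$. Choosing the larger of the two values of $t$ proves the first claim.

**Estimation.** Take $d=1$ and $t=56\varepsilon$. The risk of $g_{+1}$ differs by at least $7\varepsilon$ between the two values of $\sigma$. An $\varepsilon$-estimator errs by more than $3\varepsilon$ with probability at most $1/9$, so it identifies $\sigma$ with error probability below $1/4$. This forces $3nt^2/\kappa>1/2$ for both pairs $(n,\kappa)$. □

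For labeled negatives, Hoeffding's inequality on disjoint batches gives the upper bounds with $k$ and $m$. The lower bounds follow as above from the choices $(p,a,q)=(1/(2k),t,0)$ and $(p,q,b)=(0,1/(2m),t)$.

### C Proof of Theorem 4

Let $A_+$ and $A_-$ each consist of $n_0$ independent uniform points on a line segment in $\mathcal X$, and put $A=A_+\cup A_-$. Let $P$ and $N$ be uniform on $A_+$ and $A_-$. Fix an estimator making at most $Q$ evaluations, and let $n_0\to\infty$.

Given the hidden labels, no point is sampled twice with probability at least $1-(n_p+n_u)^2/n_0$. Define an *ideal experiment* by drawing the labels as usual and then conditioning, given the labels, on no repetition. Its density relative to the real experiment is at most $1+o(1)$. So the mean squared error in it is at most $(1+o(1))\varepsilon^2$, also when $f$ depends on $A_+$ and $A_-$.

We work in the ideal experiment. There the sample points are independent, uniform and independent of their labels. The unsampled points of $A$ are further independent uniform points.

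**(a)** Let $f_0=0$. Let $f_1$ indicate that the negative slots hold $m$ distinct points of $A_-$, so $\mathcal R(f_1)=1-o(1)$. By Chebyshev's inequality, the output is at least $1/2$ with probability at most $1/16+o(1)$ under $f_0$, and with probability at least $15/16-o(1)$ under $f_1$.

Run the estimator on both losses with the same data and randomness. The runs agree unless the run on $f_0$ queries a batch where $f_1=1$. This event therefore has probability at least $7/8-o(1)$.

The queries on $f_0$ depend only on the sample points and the internal randomness, so they almost surely miss the unsampled points of $A$. A query can then have $f_1=1$ only if its negative slots hold $m$ distinct U data, all negative. This has probability at most $(1-\pi)^m$. Hence $Q(1-\pi)^m\ge7/8$.

**(b)** Merge equal batches, so that the $z_i$ are distinct. Let $I$ index those made entirely of sample points. Almost surely, these are exactly the $z_i$ in $A^{k+m}$.

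First let $f$ take independent fair values in $\{0,1\}$ on $A^{k+m}$ and vanish elsewhere. Then $\mathcal R(f)\to1/2$ in mean square. Given everything except these values, the output has variance $\frac14\sum_{i\in I}w_i^2$. Its mean squared distance from $1/2$ is at most $\varepsilon^2+o(1)$, so $\mathbb E\sum_{i\in I}w_i^2\le4\varepsilon^2+o(1)$. By Cauchy–Schwarz,

$$\mathbb E\sum_{i\in I}|w_i|\le2\varepsilon\sqrt Q+o(1). \tag{5}$$

Next let $\phi=1$ on $A_-$ and $\phi=-1/\Gamma$ on $A_+$. For a batch in $A^{k+m}$ whose negative slots $x_1,\dots,x_m$ are distinct, let $\chi=\prod_j\phi(x_j)$. Let $\chi=0$ on all other batches.

The risks of the losses $(1\pm\chi)/2$ differ by $1-o(1)$, and their estimates differ by $\sum_{i\in I}w_i\chi(z_i)$. Each estimate has bias at most $\varepsilon+o(1)$ in absolute value, so

$$\mathbb E\sum_{i\in I}w_i\chi(z_i)\ge3/4-o(1).$$

Condition on the sample points and the internal randomness. A P datum has $\phi=-1/\Gamma$. The U data have independent values of $\phi$, with mean $(1-\pi)-\pi/\Gamma=1/\Gamma$. The conditional mean of each $\chi(z_i)$ therefore has absolute value at most $\Gamma^{-m}$.

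With (5), this gives $3/4\le2\varepsilon\sqrt Q\,\Gamma^{-m}$. Hence $Q\ge\frac9{64}\Gamma^{2m}/\varepsilon^2\ge\Gamma^{2m}/(8\varepsilon^2)$. □

### D Proof of Theorem 5

We run the algorithm with parameter $\varepsilon\le\min\{\varepsilon_0(\eta),\ln^{-2}(3+\pi m)\}$, for a sufficiently small $\varepsilon_0(\eta)$. We show that its root mean squared error is $O_\eta(\varepsilon)$ with the stated resources. Rescaling $\varepsilon$ then proves the theorem. For random variables, $\|\cdot\|_2$ denotes the root mean square.

By convexity, $\ln\Gamma\le2\pi\ln3$, so $\Gamma^r\le9$ for $r\le1/\pi$. The weights (4) therefore satisfy $|\omega|\le B:=9/\rho$. Put $\beta=2\exp(-s\gamma^2/(8B^2))$. We have $s\gamma^2\ge J\varepsilon^{-2/5}$ and $\ln M=O_\eta(J+\ln(1/\varepsilon))$. So $\varepsilon_0$ can be chosen such that, for every $J$,

$$B\varepsilon\le1,\qquad \frac{B^2}s\le\frac\gamma2,\qquad \varepsilon^{-1/5}\ge e,\qquad \beta\le\frac1{M(M+1)}. \tag{6}$$

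**Step 1: data.** The algorithm uses at most $ms=O(\kappa_u/\varepsilon^2)$ U data and $6Js+kT=O(\kappa_p/\varepsilon^2)$ P data. For $i\ge1$,

$$\Pr(|S|=i)\le\binom ri\frac{\pi^i}{r\pi}\le\frac1{i!}.$$

Thus $\mathbb E|S|\le e$ and $\mathbb E|S|^2\le2e$. By Chebyshev's inequality, line 1 returns 0 with probability at most $1/(Js)\le\varepsilon^2$. This adds at most $\varepsilon^2$ to the mean squared error, so we may analyze the algorithm without this limit.

Let $Z=(\bigotimes_j\widehat N_j)h_0$. Averaging over the $T$ positive tuples gives $\|N^mh_0-\mathcal R(f)\|_2\le\varepsilon$. Given those tuples, Theorem 1 bounds the variance of $Z$ by $e^{B^2\varepsilon^2}-1+\varepsilon^2\le3B^2\varepsilon^2$. Hence

$$\|Z-\mathcal R(f)\|_2\le(1+\sqrt3B)\varepsilon. \tag{7}$$

**Step 2: clean draws.** Call a draw *clean* if all its points have label $-1$. A clean draw in group $j$ has $S=\emptyset$, so its weight is $\Lambda_j=(1-\rho)^{-1}(1-\pi)^{-r_j}$. A draw is clean with probability $1/\Lambda_j$, and $\prod_j\Lambda_j=\Lambda$.

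The identity $N=(U-\pi P)/(1-\pi)$ also holds when each point carries its label. Hence $\mathbb E[\omega\phi(X)\mathbf 1\{\text{not clean}\}]=0$ for every bounded $\phi$. That is, given $X$ and that the draw is not clean, $\omega$ has mean zero.

Let $\mathcal F$ be generated by the positive tuples, all the $X_{ji}$ and all the clean indicators. Let $\mathcal D$ be generated by $\mathcal F$ and the weights. Given $\mathcal F$, the weights are independent, and $\overline N_j=\mathbb E[\widehat N_j\mid\mathcal F]$ puts mass $\Lambda_j/s$ on each clean draw and none elsewhere.

The total mass $\mu_j$ of $\overline N_j$ is an average of $s$ independent variables in $[0,B]$ with mean 1. Let $\mathcal E\in\mathcal F$ be the event that $|\mu_j-1|\le\gamma/2$ for all $j$. Hoeffding's inequality and (6) give $\Pr(\mathcal E^c)\le J\beta\le\varepsilon^2$.

In Steps 3–5, we consider one run that is never aborted, and call its value $W$. By construction, $h_j$ and $D_j$ depend only on $\mathcal F$, the weights of groups $1,\dots,j$, and the run's own randomness.

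**Step 3: the fit holds on unseen contexts.** We claim that, on $\mathcal E$, a fresh uniform context $z$ satisfies

$$\Pr(|D_j(z)|>\gamma\mid\mathcal F)\le2s/M. \tag{8}$$

Add $z$ to the $M$ drawn contexts. Given $\mathcal F$, the weights of group $j$ are independent of $h_{j-1}$ and of these contexts. By Hoeffding's inequality, except with probability $(M+1)\beta\le1/M$, all $M+1$ contexts $z'$ satisfy

$$|(\widehat N_j-\overline N_j)h_{j-1}(\cdot,z')|\le\gamma/2.$$

The probability vector $\overline N_j/\mu_j$ is within $\gamma/2$ of $\overline N_j$ in $\ell_1$. It then satisfies all $M+1$ constraints.

We now use the sampling argument of [Clarkson, 1995; Calafiore and Campi, 2005]. Suppose the $M+1$ constraints are feasible, and let $w^*$ be their unique solution of least norm. The constraint sets and the convex set of probability vectors strictly shorter than $w^*$ have empty intersection. They lie in an affine space of dimension $s-1$. By Helly's theorem, at most $s$ of the constraints already exclude every shorter probability vector. Deleting any other constraint leaves the solution equal to $w^*$.

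So at most $s$ constraints are violated by the solution computed without them. Given $\mathcal D$ and $h_{j-1}$, the contexts are exchangeable. The probability that the system is feasible and $w_j$ violates the constraint of $z$ is therefore at most $s/(M+1)$. Adding the probability of infeasibility proves (8).

**Step 4: from uniform contexts to signed weights.** Let $\lambda$ be uniform on $[s]$. For fixed $\phi:[s]\to\mathbb R$, on $\mathcal E$,

$$\begin{aligned}\mathbb E[(\widehat N_i\phi)^2\mid\mathcal F]&\le(\overline N_i\phi)^2+\frac{B^2}s\lambda(\phi^2)\\&\le\Big(\mu_i\Lambda_i+\frac\gamma2\Big)\lambda(\phi^2)\le(1+\gamma)\Lambda_i\,\lambda(\phi^2).\end{aligned}\tag{9}$$

The second inequality uses Cauchy–Schwarz, $\overline N_i\le\Lambda_i\lambda$ and (6).

Let $\xi_j=D_j-\gamma\operatorname{clip}(D_j/\gamma)$ be the part lost by clipping. Then $|\xi_j|\le(B+1)\mathbf 1\{|D_j|>\gamma\}$. Write $\widehat N_{>j}=\bigotimes_{i>j}\widehat N_i$. Given $\mathcal F$, the function $\xi_j$ is independent of the weights of all later groups. We may thus apply (9) to those groups one at a time, and then apply (8). On $\mathcal E$, this gives

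$$\mathbb E[(\widehat N_{>j}\xi_j)^2\mid\mathcal F]\le(1+\gamma)^J\Lambda\,(B+1)^2\,\frac{2s}M. \tag{10}$$

**Step 5: the mean of a run.** Average over coin $j$ and the draw from $w_j$, holding the data and the earlier choices fixed. The mean of $(1+\gamma)h_j(z)$ is

$$w_jh_{j-1}(\cdot,z)+\gamma\operatorname{clip}(D_j(z)/\gamma)=\widehat N_jh_{j-1}(\cdot,z)-\xi_j(z).$$

The quantity $(1+\gamma)^j\widehat N_{>j}h_j$ equals $Z$ at $j=0$ and $W$ at $j=J$. Telescoping gives

$$\mathbb E[W\mid\mathcal D]-Z=-\sum_{j=1}^J(1+\gamma)^{j-1}\,\mathbb E[\widehat N_{>j}\xi_j\mid\mathcal D].$$

By Jensen's inequality, (10) and the choice of $M$,

$$\big\|\mathbf 1_{\mathcal E}(\mathbb E[W\mid\mathcal D]-Z)\big\|_2\le J(B+1)\sqrt{2(1+\gamma)^{3J}\Lambda s/M}\le\sqrt2(B+1)\varepsilon. \tag{11}$$

**Step 6: aborting and averaging.** We always have $|W|\le(1+\gamma)^J$. Put $u=\varepsilon^{-1/5}\ge e$. Aborting changes the conditional mean of a run by at most

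$$(1+\gamma)^J\Pr(\text{more than $K$ heads})=\sum_{i>K}\binom Ji\gamma^i\le u^{-K}e^{u\gamma J}\le u^{-5}=\varepsilon.$$

Given $\mathcal D$, the runs are independent and identically distributed, and their average has variance at most $\varepsilon^2$. Together with (7) and (11), this bounds the root mean squared error on $\mathcal E$ by $O(B\varepsilon)$. The final projection cannot increase the error and keeps it at most 1. So $\mathcal E^c$ adds at most $\varepsilon^2$ to the mean squared error.

**Step 7: evaluations.** A value of $h_j$ needs one value of $h_{j-1}$ after tails and $s$ values after heads. In a run that is not aborted, it therefore costs at most $Ts^K$ evaluations of $f$. Computing $w_j$ needs $Ms$ values of $h_{j-1}$. Since $K\le\varepsilon^{3/5}J+6$, the total number of evaluations is at most

$$\left\lceil\frac{(1+\gamma)^{2J}}{\varepsilon^2}\right\rceil(JMs+1)\,Ts^K\le\left(\frac{2J}\varepsilon\right)^{C}\Lambda\,\exp\!\big((5\gamma+\varepsilon^{3/5}\ln s)J\big).$$

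The hypothesis $\ln(3+\pi m)\le\varepsilon^{-1/2}$ gives $\ln s=O(\varepsilon^{-1/2})$. Hence $5\gamma+\varepsilon^{3/5}\ln s\le\rho$ when $\varepsilon_0$ is small enough. Also $(1-\rho)^{-J}\le e^{2\rho J}$ and $(2J)^C\le C_\eta e^{\rho J}$. The total is thus at most $C_\eta\varepsilon^{-C}(1-\pi)^{-m}e^{4\rho J}$. Finally, $J\le1+2\pi m$ and $\rho=\eta/8$ give

$$e^{4\rho J}\le e^{1/2}e^{\eta\pi m}\le e^{1/2}(1-\pi)^{-\eta m}.\qquad\square$$
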